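# Gaussian Primal Updates From Sublinearly Many Function Values

Claude

*Autonomous unpublished manuscript*

**Abstract**—In private versions of the alternating direction method of multipliers (ADMM), each agent releases a Gaussian vector centered at its exact primal update. It has been proposed that the error of a zeroth-order solver can supply this perturbation. We ask how many function values any method needs to produce the required distribution. For convex quadratic losses in $P$ variables, the answer is a staircase. With $n$ values and $P^{1-1/T}\ll n\ll P^{1-1/(T+1)}$, the minimax total variation error converges to an explicit constant that decays geometrically in $T$. This constant is the error of the best polynomial iteration that uses $T$ exact gradients and then adds noise. Thus any fixed number of gradient steps can be emulated with fewer values than a single gradient requires. The law persists with $P$ replaced by the effective rank of the Hessian. For general smooth losses, only the first step of the staircase survives. For non-smooth losses, solving the subproblem and then adding noise is optimal up to logarithmic factors. All lower bounds cover adaptive randomized methods with exact function values.

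**Index Terms**—Alternating direction method of multipliers, differential privacy, oracle complexity, zeroth-order methods.

## I. Introduction

Agents that learn a common model over a network can leak their data through the estimates they exchange. A standard protection is to solve the local ADMM subproblem and perturb the solution before sharing it [2], [3]. When the local objective is available only through its values, the solving step is expensive. Even for a linear loss, locating the solution to a small constant relative error takes a number of evaluations proportional to the number of features.

Gratton, Venkategowda, Arablouei, and Werner [1] suggested merging the two steps. Their algorithm, D-ZOA, solves the subproblem inexactly with a randomized zeroth-order method. Its analysis rests on the approximation that the inexact solution is *Gaussian and centered at the exact solution* [1, Lemma 1].

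This raises a question that is independent of the solver: how many function values does that distribution cost? The agent does not need to know its exact update. It only needs one sample around it, and that sample might be much cheaper.

### A. Related Work

Later work on intrinsic privacy examines particular gradient estimators. Gupta, Razaviyayn, and Sharan [4] show that a broad class of them is not private. Wang and Tang [5] point out that the error of the Gaussian approximation is unaccounted for in [1], and analyze a ball-uniform estimator instead. Hu *et al.* [6] study the privacy of Wishart projections. These works do not address the cost of sampling around the exact minimizer.

Gopi, Lee, and Liu [7] sample from regularized Gibbs distributions of Lipschitz losses with a number of values that is nearly independent of the dimension. A Gibbs distribution has a data-dependent shape and is generally not centered at the minimizer. Chewi *et al.* [8] sample Gaussians by polynomial approximation, using full matrix-vector products. Exponents of the form $1-1/T$ appear in the work of Kong and Valiant [9], who estimate scalar functionals of a regression problem from sublinearly many samples. One of our subroutines is classical rejection sampling from a data-independent proposal, as used for private randomizers in [10].

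Strong lower bounds for *minimization* from exact values were obtained recently, in [11], [12] for Lipschitz functions and in [13] for quadratics. They do not apply directly to sampling, because a valid sample can be much farther from the minimizer than the starting point is. Our non-smooth bound builds on the hard family and the posterior-mean viewpoint of [12].

### B. Contributions

Our main result, Theorem 3, determines the limiting minimax error for quadratic losses at every budget $P^a$ with $0<a<1$, apart from the jump points $a=1-1/T$. To our knowledge, neither a sublinear upper bound nor a matching lower bound was known for this task.

The upper bound comes from a noisy Horner recursion that cancels the data dependence of its own covariance. The lower bound hides a tridiagonal matrix inside a Gaussian matrix and applies Stein's method to the posterior distribution.

We also obtain a privacy guarantee whose cost in evaluations does not depend on $P$. Finally, we determine the limiting error for smooth losses at sublinear budgets, and the complexity for non-smooth losses up to logarithmic factors.

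### C. Paper Organization

Section II formulates the problem. Section III describes the sampler, and Section IV gives its distribution and privacy guarantee. Section V contains the lower bounds and the main theorem. Section VI concludes. The longer proofs are in the appendices.

### D. Mathematical Notations

We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\mathrm{TV}$ for total variation distance. The standard normal distribution function is $\Phi$, and $\Psi(x)=2\Phi(x/2)-1$. Hence
$$\mathrm{TV}\big(\mathcal N(a,\sigma^2I),\mathcal N(a',\sigma^2I)\big)=\Psi(\|a-a'\|/\sigma).$$
The relation $x\ll y$ means $x/y\to0$.

## II. System Model

In the consensus ADMM of [1], agent $k$ obtains its exact primal update by minimizing $f_k(\beta)+\frac\mu2\|\beta-c\|^2$ over $\mathbb R^P$. Here $f_k$ is the local objective and $\mu=2\rho|\mathcal N_k|$, where $\rho$ is the penalty parameter and $\mathcal N_k$ is the neighborhood. The center $c$ is determined by earlier messages. We translate $c$ to the origin, drop the agent index, and write
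$$\breve\beta(f)=\arg\min_\beta\Big\{f(\beta)+\frac\mu2\|\beta\|^2\Big\}.$$

**Definition 1.** An *$n$-sampler* is a measurable randomized algorithm that requests at most $n$ exact values of $f$, at adaptively chosen points, and returns $Y\in\mathbb R^P$. It is defined for every sequence of answers. For a class $\mathcal C$ and a noise level $\sigma>0$, the minimax error is
$$d_n(\mathcal C)=\inf_{n\text{-samplers}}\ \sup_{f\in\mathcal C}\ \mathrm{TV}\big(Y,\mathcal N(\breve\beta(f),\sigma^2I)\big).$$

For positive $L,G$ and for $D\ge1$, we consider three classes.

- $\mathcal Q_D$ contains the functions $\frac12\beta^\top A\beta-b^\top\beta+\text{const}$ with $0\preceq A\preceq LI$, $\|A\|_F^2\le L^2D$, and $\|b\|\le G$.
- $\mathcal S$ contains the convex functions with $L$-Lipschitz gradient and $\|\nabla f(0)\|\le G$.
- $\mathcal L$ contains the convex $G$-Lipschitz functions.

We call $D$ the effective rank. The Frobenius constraint is vacuous when $D=P$. For least squares with $N_k$ local samples, one may take $D=\min\{N_k,P\}$. Throughout, $s=G/(\mu\sigma)$.

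On $\mathcal Q_D$, we have $\breve\beta=(\mu I+A)^{-1}b$. With $T$ exact gradients one can compute $p(A)b$ for any polynomial $p$ of degree less than $T$. By a classical formula of Chebyshev [14],
$$E_T:=\min_{\deg p<T}\ \max_{0\le x\le L}\Big|p(x)-\frac1{\mu+x}\Big|=\frac{L\,\theta^{T-1}}{2\mu(\mu+L)},\qquad \theta=\frac{\sqrt{1+L/\mu}-1}{\sqrt{1+L/\mu}+1}.$$
Adding Gaussian noise to the best such iterate gives the worst-case error
$$\tau_T=\Psi(GE_T/\sigma).\tag{1}$$
Obtaining those gradients by coordinate differences costs on the order of $TP$ values.

## III. Zeroth-Order Gaussian Sampling

### A. Sampling From Directional Probes

A *probe* of an unknown vector $v$ returns $v^\top\nu$ for a chosen $\nu$. For quadratic $f$ and known $y$, a probe of $b$ or $Ay$ costs at most four values, since
$$b^\top\nu=\tfrac12\big(f(-\nu)-f(\nu)\big),\qquad \nu^\top Ay=f(y+\nu)-f(y)-f(\nu)+f(0).\tag{2}$$

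Fix $r,\ell\ge1$ and let $J=\lceil8r^2\ell\rceil$. The following procedures use independent standard Gaussian directions.

*Combination.* Probe along $\nu_0,\dots,\nu_J$, with results $o_0,\dots,o_J$. Put $o=(o_1,\dots,o_J)$ and $t=o_0+\|o\|^2/J$. As a function of these results alone, choose a unit vector $c\in\mathbb R^J$, with $c^\top o=t$ whenever $|t|\le\|o\|$. Return $\sum_{j=1}^Jc_j\nu_j$.

*Rejection.* Accept a direction $\nu$ with probability $\min\{1,\exp(v^\top\nu/\sqrt J-1)\}$. Return $J^{-1/2}$ times the sum of the first $J$ accepted directions. If $12J$ trials do not suffice, return zero.

**Lemma 1.** *If $\|v\|\le r$, the outputs of these procedures are within total variation $\ell^{-1/2}$ and $5r^2e^{-2\ell}$, respectively, of $\mathcal N(v,I)$.*

*Proof:* See Appendix A.

We write $\mathrm{Draw}(v)$ for the procedure with the smaller bound, and set
$$\omega=\min\{\ell^{-1/2},\,5r^2e^{-2\ell}\}.$$

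### B. The Sampling Algorithm

Chaining calls to Draw gives the mean $p(A)b$. However, noise from early calls is multiplied by $A$ in later calls, so the covariance becomes data-dependent. We therefore pass one auxiliary Gaussian vector through a second polynomial, chosen to cancel this dependence.

Let $p(x)=\sum_{j<T}p_j(x/L)^j$ be a nonzero real polynomial. Choose $\alpha\in(0,1/2]$ and an integer $H\ge T$. Define
$$X=\frac{\alpha A}L,\qquad \Lambda=\sum_{j<T}|p_j|\alpha^{-j},\qquad q_j=\frac{p_j\alpha^{-j}}\Lambda,\qquad q(x)=\sum_jq_jx^j,$$
where $q_j=0$ for $j\ge T$. Then $q(X)=p(A)/\Lambda$ and $\sum_j|q_j|=1$. Next, let
$$h(x)=\Big(4-q(x)^2-\frac1H\sum_{j=0}^{H-1}x^{2j}\Big)^{1/2}=\sum_{j\ge0}h_jx^j.\tag{3}$$
On the closed complex unit disk, the radicand is within distance $2$ of $4$. The principal root is therefore analytic there and bounded by $\sqrt6$. Its coefficients are real, and $|h_j|\le3$ by Cauchy's estimate.

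> **Algorithm 1: Gaussian primal update**
>
> Use $r=1+\sqrt H\,(18\alpha\sqrt D+2\Lambda G/\sigma)$ in every call to Draw.
>
> 1. Sample $z\sim\mathcal N(0,I)$ and set $y_H=h_Hz$.
> 2. Set $\hat b=\mathrm{Draw}(2\Lambda b/\sigma)$.
> 3. For $j=H-1,\dots,0$, set $y_j=H^{-1/2}\,\mathrm{Draw}(\sqrt H\,Xy_{j+1})+h_jz+q_j\hat b$.
> 4. Return $Y=\sigma y_0/2$.

## IV. Distribution and Privacy Guarantee

### A. Primal Variable Distribution

**Theorem 1.** *Algorithm 1 uses at most $432(H+1)r^2\ell$ function values. For every $f\in\mathcal Q_D$,*
$$\mathrm{TV}\big(Y,\mathcal N(p(A)b,\sigma^2I)\big)\le(H+1)\omega+12\alpha^H\sqrt D+(H+2)e^{-D/2}.$$

*Proof:* See Appendix B.

For fixed $p$, $H$, and $\ell$, a multiplication by $X$ costs on the order of $\alpha^2D$ values. To compensate for $T-1$ attenuations by $\alpha$, the initial draw must be amplified, which costs on the order of $\alpha^{-2(T-1)}$ values. Balancing the two costs gives the exponent $1-1/T$.

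**Corollary 1.** *There is a constant $C$, depending only on $\mu,L,G,\sigma,T$, such that for all $n\ge1$,*
$$d_n(\mathcal Q_D)\le\tau_T+C\sqrt{D^{1-1/T}/n}+CD^{-1/(2T)}.$$

*Proof:* Take the polynomial attaining $E_T$, with $\alpha=\frac12D^{-1/(2T)}$ and $H=T+1$. Then $r^2=O(D^{1-1/T})$ and $\alpha^H\sqrt D\le D^{-1/(2T)}$. Choose $\ell=n/(432(H+1)r^2)$ and use $\omega\le\ell^{-1/2}$ and (1). If this $\ell$ is below $1$, the claim is trivial for large $C$. ∎

### B. Differential Privacy

When the ADMM penalty dominates the curvature of the loss, the error can be made negligible at polylogarithmic cost.

**Corollary 2.** *Let $L\le\mu/4$ and $0<\eta<1/2$. On $\mathcal Q_D$, Algorithm 1 comes within total variation $\eta$ of $\mathcal N(\breve\beta,\sigma^2I)$ using*
$$O\Big((D+s^2)\log^4\frac{2+D+s}\eta\Big)$$
*values. If that Gaussian release is $(\epsilon,\delta)$-differentially private on a family of datasets with objectives in $\mathcal Q_D$, then Algorithm 1 is $(\epsilon,\delta+(1+e^\epsilon)\eta)$-differentially private on that family.*

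*Proof:* Take $p(x)=\mu^{-1}\sum_{j<T}(-x/\mu)^j$ and $\alpha=1/2$. Then $\Lambda\le2/\mu$ and $\|p(A)b-\breve\beta\|\le4^{-T}s\sigma$. Set $T=H=\ell=\lceil C\log((2+D+s)/\eta)\rceil$ for a large absolute constant $C$. Apply Theorem 1 with $D+\ell$ in place of $D$, using $\omega\le5r^2e^{-2\ell}$. For privacy, apply the total variation bound on each side of the defining inequality. ∎

For least squares with feature vectors of norm at most one, $\operatorname{tr}A\le2$. We may then take $L=2$ and $D=1$, and the condition on the penalty is $\rho|\mathcal N_k|\ge4$. Given $s$, the cost does not depend on the number of features.

## V. Complexity Analysis

In Theorems 2–4, the parameters $\mu,L,G,\sigma$, and $T\ge1$ are fixed.

### A. Quadratic Losses

In this subsection $D\to\infty$ through integers, and $P\ge D$ is arbitrary.

**Theorem 2.** *If $n\ll D^{1-1/(T+1)}$, then $\liminf d_n(\mathcal Q_D)\ge\tau_T$.*

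*Proof:* See Appendix C.

The upper and lower bounds meet in both the exponent and the constant.

**Theorem 3 (Staircase law).** *If $D^{1-1/T}\ll n\ll D^{1-1/(T+1)}$, then*
$$d_n(\mathcal Q_D)\longrightarrow\tau_T=2\Phi\Big(\frac{GL\,\theta^{T-1}}{4\sigma\mu(\mu+L)}\Big)-1.$$
*For $T\ge2$ and any fixed $\tau\in(\tau_T,\tau_{T-1})$, the least $n$ with $d_n(\mathcal Q_D)\le\tau$ is $\Theta(D^{1-1/T})$.*

*Proof:* Corollary 1 and Theorem 2 give the limit. Corollary 1 also gives the upper bound on the least budget. If that budget were $o(D^{1-1/T})$ along a subsequence, Theorem 2 with $T-1$ would force $\tau\ge\tau_{T-1}$. ∎

For example, with $\mu=L=G=1$ and $\sigma=0.1$, the formula gives the following limits.

| Budget $n=D^a$ | Gradient steps emulated | Limiting minimax error |
|---|---|---|
| $0<a<1/2$ | 1 | 0.789 |
| $1/2<a<2/3$ | 2 | 0.170 |
| $2/3<a<3/4$ | 3 | 0.029 |
| $3/4<a<4/5$ | 4 | 0.005 |

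### B. Smooth Losses

Algorithm 1 measures curvature far from the minimizer. A general smooth function can conceal the relevant curvature in a region that the sampler never visits.

**Theorem 4.** *If $P\to\infty$ and $1\ll n\ll P$, then $d_n(\mathcal S)\to\tau_1$.*

*Proof:* See Appendix D.

### C. Non-Smooth Losses

**Theorem 5.** *There are absolute constants $c>0$ and $P_0$ with the following property. Let $P\ge P_0$ and $e^{-cP}\le\tau\le\min\{1/10,s/120\}$, and put $Q=\min\{P,s^2/\tau^2\}$. If $d_n(\mathcal L)\le\tau$, then*
$$n\ge c\,\frac{PQ}{\log Q}.$$
*The bound also holds if the target covariance may be any $f$-dependent matrix $\Sigma_f\preceq\sigma^2I$.*

*Proof:* See Appendix E.

Solving and then perturbing matches this bound up to logarithmic factors, because an estimate with mean error at most $\tau\sigma$ suffices. The two-point estimator of [15] is unbiased for an arbitrarily slight smoothing of $f$ and has second moment $O(PG^2)$. Stochastic gradient descent with this estimator has mean squared error $O(PG^2/(\mu^2n))$ [16], so $O(Ps^2/\tau^2)$ values suffice. Alternatively, Protasov's method [17] uses $O(P^2\log P\log(s/\tau))$ values.

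Theorem 5 applies in particular to the inner loop of D-ZOA. In the stated range, its Gaussian approximation cannot hold uniformly over $\mathcal L$ with error $\tau\le s/\sqrt P$ unless each primal update uses $\Omega(P^2/\log P)$ values.

## VI. Conclusion

We studied the cost of producing a Gaussian vector centered at an exact ADMM update. For quadratic losses, this is polynomially cheaper than computing the update, and the optimal error follows an explicit staircase. Smoothness alone preserves only the first step. For non-smooth losses, merging the solver with the perturbation saves at most logarithmic factors. The results count exact function values rather than arithmetic operations. We have not determined the limiting error inside the transition windows $n=\Theta(D^{1-1/T})$.

## Appendix A: Proof of Lemma 1

*Combination.* The output is exactly standard Gaussian if $v=0$. Otherwise, its component orthogonal to $v$ is standard Gaussian on $v^\perp$ and independent of the probe results, because $\|c\|=1$.

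When $|t|\le\|o\|$, the coordinate along $v$ is
$$t/\|v\|=\zeta+\|v\|\chi/J,$$
where $\zeta=o_0/\|v\|\sim\mathcal N(0,1)$ and $\chi=\|o\|^2/\|v\|^2\sim\chi^2_J$ are independent. Conditioning on $\chi$ shows that this variable is within total variation
$$\frac{r\,\mathbb E|\chi/J-1|}{\sqrt{2\pi}}\le\frac r{\sqrt{\pi J}}$$
of $\mathcal N(\|v\|,1)$. By Markov's inequality,
$$\Pr[|t|>\|o\|]\le\mathbb E\frac{(\zeta+\|v\|\chi/J)^2}\chi\le\frac1{J-2}+\frac{r^2}J.$$
Since $J\ge8r^2\ell$, the two errors sum to at most $\ell^{-1/2}$.

*Rejection.* Put $a=v/\sqrt J$, so that $\|a\|^2\le1/(8\ell)$. Without the limit on trials, the accepted directions are independent. Their density relative to $\mathcal N(a,I)$ is proportional to $\min\{1,e^{1-a^\top\nu}\}$. Each is therefore within total variation
$$\Pr_{\nu\sim\mathcal N(a,I)}[a^\top\nu>1]\le e^{-4\ell(7/8)^2}\le e^{-3\ell}$$
of $\mathcal N(a,I)$.

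The acceptance probability is at least $1/(2e)>1/6$. By the Chernoff bound, $12J$ trials fail to suffice with probability at most $e^{-J/4}\le e^{-2\ell}$. The total error is at most $Je^{-3\ell}+e^{-2\ell}\le5r^2e^{-2\ell}$. ∎

## Appendix B: Proof of Theorem 1

There are $H+1$ calls to Draw, each with at most $12J\le108r^2\ell$ probes. The count follows from (2).

Consider the ideal process in which each call returns its argument plus a fresh standard Gaussian vector. Then $\hat b=2\Lambda b/\sigma+\xi$ and
$$y_j=\sum_{i=j}^HX^{i-j}(h_iz+q_i\hat b)+H^{-1/2}\sum_{i=j}^{H-1}X^{i-j}\xi_i.\tag{4}$$

We have $\|X\|\le\alpha$ and $\|X\|_F\le\alpha\sqrt D$. By Gaussian concentration, each of the $H+2$ vectors $w\in\{z,\xi,\xi_0,\dots,\xi_{H-1}\}$ satisfies $\|Xw\|\le2\alpha\sqrt D$, except with probability $e^{-D/2}$. When all these bounds hold, (4) gives
$$\|Xy_j\|\le(6+1+2)\,2\alpha\sqrt D+2\Lambda G/\sigma.$$
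Every argument of Draw then has norm at most $r$.

Couple the real and ideal processes call by call. While they agree and the current argument has norm at most $r$, Lemma 1 lets the next call disagree with probability at most $\omega$. The outputs therefore differ with probability at most $(H+1)\omega+(H+2)e^{-D/2}$.

The ideal output is Gaussian with mean $\Lambda q(X)b=p(A)b$. Let $\tilde h(x)=\sum_{j\le H}h_jx^j$. By (3) and (4), its covariance is
$$\frac{\sigma^2}4\Big(\tilde h(X)^2+q(X)^2+\frac1H\sum_{j<H}X^{2j}\Big)=\sigma^2(I+\Delta),\qquad\Delta=\frac{\tilde h(X)^2-h(X)^2}4.$$
For $0\le x\le\alpha$, we have $|\tilde h(x)-h(x)|\le6x^{H+1}$ and $|\tilde h(x)+h(x)|\le8$. Hence
$$\|\Delta\|_F\le12\alpha^H\|X\|_F\le6\alpha^H\sqrt D.$$

Finally, $\mathrm{TV}(\mathcal N(0,I+\Delta),\mathcal N(0,I))\le2\|\Delta\|_F$. This is trivial if $\|\Delta\|_F>1/2$. Otherwise, the Kullback–Leibler divergence is at most $\|\Delta\|_F^2/2$, and Pinsker's inequality applies. ∎

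## Appendix C: Proof of Theorem 2

We use the following standard consequence of rotation invariance, here and in the later appendices.

**Fact 1.** *Suppose a standard Gaussian vector is measured along orthonormal directions, each chosen from the earlier results and an independent seed. The results are i.i.d. standard normal and independent of the seed. Given the seed and the results, the unmeasured component is standard Gaussian on the orthogonal complement.*

We may assume $P=D$, by using functions of the first $D$ coordinates and discarding the other output coordinates. Enlarging $n$ if necessary, we assume $n\to\infty$. Put $d=n+1$ and $\varepsilon=\sqrt{d/P}$. The hypothesis says that
$$\varepsilon^T\sqrt d\to0.\tag{5}$$

*Step 1: An extremal tridiagonal matrix.* Let $p^*$ attain $E_T$. By the alternation theorem [14], there are points $0\le x_0<\dots<x_T\le L$ at which $(\mu+x)^{-1}-p^*(x)$ takes the values $\pm E_T$ with alternating signs.

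Choose weights $\pi_i\propto\prod_{j\ne i}|x_i-x_j|^{-1}$ that sum to one. Divided differences give $\sum_i(-1)^i\pi_ip(x_i)=0$ whenever $\deg p<T$.

Apply Gram–Schmidt to the vectors $(x_i^j\sqrt{\pi_i})_i$ for $j=0,\dots,T$. In the resulting basis $e_0,\dots,e_T$, the matrix $\operatorname{diag}(x_i)$ becomes a symmetric tridiagonal matrix $B$. The first basis vector is $(\sqrt{\pi_i})_i$ and the last is $\pm((-1)^i\sqrt{\pi_i})_i$. For a suitable choice of this sign,
$$0\preceq B\preceq LI,\qquad e_T^\top(\mu I+B)^{-1}e_0=E_T.\tag{6}$$
Put $S=B-\frac L2I$, so that $\|S\|\le L/2$.

*Step 2: A random instance.* Fix $\gamma\in(0,1)$. Let $U=[u_0,\dots,u_T]\in\mathbb R^{P\times(T+1)}$ have i.i.d. $\mathcal N(0,1/P)$ entries. Independently, let $W$ be a $P\times P$ GOE matrix, that is, a symmetric matrix with density proportional to $e^{-\|W\|_F^2/4}$. Take the quadratic with zero constant term and
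$$A=\frac L2I+(1-\gamma)USU^\top+\frac{\gamma L}{8\sqrt P}W,\qquad b=(1-\gamma)Gu_0.$$
With probability tending to one, $\|U^\top U-I\|=o(1)$ and $\|W\|\le3\sqrt P$ [18]. On this event, $f\in\mathcal Q_P$ for large $P$.

If $U$ had orthonormal columns and $\gamma$ were zero, (6) would give $u_T^\top\breve\beta=GE_T$. By the resolvent identity, on the same event,
$$u_T^\top\breve\beta\ge GE_T-C_0\gamma-o(1),\tag{7}$$
where $C_0$ does not depend on $\gamma$. The other constants below may depend on $\gamma$ and on the fixed parameters.

*Step 3: Removing adaptivity.* Orthonormalize the $n$ query points and then the output, in that order. Insert a new direction by a fixed rule whenever a point is missing or linearly dependent. This produces $V=[v_1,\dots,v_d]$.

All answers are determined by the query points, $V^\top b$, and $V^\top AV$. Moreover, $v_i$ depends only on the seed, the first $i-1$ entries of $V^\top b$, and the leading $(i-1)\times(i-1)$ block of $V^\top AV$. Define
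$$\Gamma=[g_0,\dots,g_T]=\sqrt P\,V^\top U,\qquad W'=V^\top WV.$$

At stage $i$, reveal $U^\top v_i$ and $v_j^\top Wv_i$ for $j\le i$. These linear functionals of $(U,W)$ are determined by the seed and the earlier results. They are orthogonal to each other and to all earlier functionals. By Fact 1, $\Gamma$ has i.i.d. standard normal entries, $W'$ is a $d\times d$ GOE matrix, and $\Gamma$, $W'$, and the seed are independent.

Let
$$Z=W'+\kappa\,\Gamma S\Gamma^\top,\qquad\kappa=\frac{8(1-\gamma)}{\gamma L\sqrt P},$$
so that $V^\top AV=\frac L2I+\frac{\gamma L}{8\sqrt P}Z$. The observation $\mathcal O=(\text{seed},g_0,Z)$ determines the whole run. We can thus write $Y=\|Y\|Vy$ for an $\mathcal O$-measurable unit vector $y\in\mathbb R^d$. With $\zeta=y^\top g_T$, we have
$$\sqrt P\,u_T^\top Y=\|Y\|\,\zeta.\tag{8}$$

*Step 4: The variable $\zeta$ is asymptotically standard normal.* Given $\mathcal O$, the density of $(g_1,\dots,g_T)$ is proportional to
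$$\exp\Big(-\tfrac12\|\Gamma\|_F^2-\tfrac14\|Z-\kappa\Gamma S\Gamma^\top\|_F^2\Big).$$
Its logarithmic gradient with respect to $g_i$ is column $i$ of
$$-\Gamma+\kappa Z\Gamma S-\kappa^2\Gamma S\Gamma^\top\Gamma S.$$

Fix $a\in\mathbb R$. Stein's equation
$$\varphi'(x)-x\varphi(x)=\mathbf 1\{x\le a\}-\Phi(a)$$
has an absolutely continuous solution with $|\varphi|\le1$ and $|\varphi'|\le1$ [19, Lemma 2.3]. Define
$$M=[m_0,\dots,m_T]=\mathbb E[\varphi(\zeta)\Gamma\mid\mathcal O],\qquad\phi=\mathbb E[\varphi'(\zeta)\mid\mathcal O],$$
$$R=\kappa^2\,\mathbb E\big[\varphi(\zeta)\,\Gamma S(\Gamma^\top\Gamma-dI)S\mid\mathcal O\big].$$
The conditional density is smooth and has Gaussian decay, so we may integrate by parts in $g_i$. With subscripts denoting columns, this gives, for $1\le i\le T$,
$$m_i=\mathbf 1\{i=T\}\,\phi y+\kappa(ZMS)_i-\kappa^2d\,(MS^2)_i-R_i.\tag{9}$$

Both $\mathbb E\|\Gamma\|_F^2$ and $\mathbb E\|\Gamma^\top\Gamma-dI\|_F^2$ are $O(d)$. By Cauchy–Schwarz, $\mathbb E\|R\|_F=O(\varepsilon^2)$.

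The $\mathcal O$-measurable event $\mathcal E=\{\|Z\|\le4\sqrt d\}$ has probability tending to one. Indeed, with such probability, $\|W'\|\le3\sqrt d$ and $\kappa\|S\|\|\Gamma\|^2=O(\varepsilon\sqrt d)$. Since $S$ is tridiagonal, (9) implies on $\mathcal E$ that
$$\big\|m_i-\mathbf 1\{i=T\}\phi y\big\|\le C\varepsilon\max_{|j-i|\le1}\|m_j\|+C\varepsilon^2\max_{|j-i|\le2}\|m_j\|+\|R\|_F.\tag{10}$$

Choose a constant $K$ with $C/K+C/K^2\le1/2$. For large $P$, we have $K\varepsilon\le1$. Put
$$w_i=(K\varepsilon)^i\|g_0\|+1+\|R\|_F,\qquad\varrho=\max_{0\le i\le T}\frac{\|m_i\|}{w_i}.$$
Since $w_j\le(K\varepsilon)^{-|j-i|}w_i$, inequality (10) gives $\|m_i\|\le(1+\varrho/2)w_i$ for $i\ge1$. Also $\|m_0\|\le\|g_0\|\le w_0$. Therefore $\varrho\le1+\varrho/2$, that is, $\varrho\le2$.

Substituting $\|m_j\|\le2w_j$ into (10) with $i=T$ yields
$$\|m_T-\phi y\|\le C'\big(\varepsilon^T\|g_0\|+\varepsilon+\|R\|_F\big)\quad\text{on }\mathcal E.$$
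By Stein's equation, $y^\top(\phi y-m_T)=\Pr[\zeta\le a\mid\mathcal O]-\Phi(a)$. Taking expectations and using (5), we obtain
$$\big|\Pr[\zeta\le a]-\Phi(a)\big|\le C''\big(\varepsilon^T\sqrt d+\varepsilon\big)+\Pr[\mathcal E^c]\to0.\tag{11}$$

*Step 5: A distinguishing event.* Set $a=GE_T/(2\sigma)$ and
$$\Omega_U=\{\beta:\sqrt P\,u_T^\top\beta>a\|\beta\|\}.$$
By (8) and (11), averaging over the instance gives $\Pr[Y\in\Omega_U]\le1-\Phi(a)+o(1)$.

On the event of Step 2, a vector $Y^*\sim\mathcal N(\breve\beta,\sigma^2I)$ satisfies $\|Y^*\|/\sqrt P\to\sigma$ in probability, uniformly over instances, because $\|\breve\beta\|\le G/\mu$. Since $\|u_T\|\to1$, inequality (7) gives
$$\Pr[Y^*\in\Omega_U]\ge\Phi(a-C_0\gamma/\sigma)-o(1).$$

None of these estimates depends on the sampler. Hence every sampler has an instance in $\mathcal Q_P$ with error at least $\Phi(a-C_0\gamma/\sigma)+\Phi(a)-1-o(1)$. Letting $P\to\infty$ and then $\gamma\to0$ gives $2\Phi(a)-1=\tau_T$. ∎

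## Appendix D: Proof of Theorem 4

*Upper bound.* Let $b=-\nabla f(0)$, and let $p_0$ be the constant attaining $E_1$. If $f$ is twice continuously differentiable, then $\breve\beta=(\mu I+\bar A)^{-1}b$, where $\bar A$ is the average Hessian on the segment from $0$ to $\breve\beta$. Thus $\|\breve\beta-p_0b\|\le E_1\|b\|$. This extends to all of $\mathcal S$ by mollification.

Apply the rejection procedure to $p_0b/\sigma$ and multiply its output by $\sigma$. A difference quotient with step $u$ approximates $b^\top\nu$ within $Lu\|\nu\|^2/2$. The acceptance probability is Lipschitz in the probe, so the resulting extra error tends to zero with $u$, uniformly over $\mathcal S$. Since $n\to\infty$ permits $\ell\to\infty$, Lemma 1 gives $\limsup d_n(\mathcal S)\le\tau_1$.

*Lower bound.* Fix $\gamma\in(0,1)$ and put $\lambda=\gamma/4$. Draw $u_0,u_1$ independently from $\mathcal N(0,I/P)$ and set $u_\pm=(u_0\pm u_1)/\sqrt2$. Define
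$$\psi_\pm(\beta)=\max\{u_\pm^\top\beta-\lambda\|\beta\|,0\}^2,$$
$$f^0(\beta)=\frac L4\|\beta\|^2-(1-\gamma)Gu_0^\top\beta,\qquad f=f^0+(1-\gamma)\frac L4(\psi_--\psi_+).$$

Each $\psi_\pm$ has a Lipschitz gradient. Where it is positive, its Hessian is, with $\hat\beta=\beta/\|\beta\|$,
$$2(u_\pm-\lambda\hat\beta)(u_\pm-\lambda\hat\beta)^\top-2\lambda(u_\pm^\top\hat\beta-\lambda)(I-\hat\beta\hat\beta^\top).$$
The eigenvalues therefore lie in $[-2\lambda\|u_\pm\|,\,2(\|u_\pm\|+\lambda)^2]$ almost everywhere.

With probability tending to one, $u_0,u_1$ are orthonormal up to $o(1)$. The Hessian of $\psi_--\psi_+$ then has norm at most $2(1+\gamma)+o(1)$, so $f\in\mathcal S$ for large $P$.

For exactly orthonormal vectors and $\gamma=0$, the exact update is
$$\frac G{\sqrt2}\Big(\frac{u_+}\mu+\frac{u_-}{\mu+L}\Big),$$
whose inner product with $u_1$ is $GE_1$. The actual gradient at this point differs from the idealized one by $O(\gamma)+o(1)$. Strong convexity therefore gives (7) with $T=1$.

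Now run the sampler on $f^0$. This run is independent of $u_1$, so (8) holds with $T=1$ and $\zeta$ exactly standard normal. By Fact 1, the projections of $u_0$ and $u_1$ on the span of the queries have expected squared norm at most $n/P\to0$. With probability tending to one, both $\psi_\pm$ then vanish at every query, and the runs on $f^0$ and $f$ coincide. Step 5 of Appendix C completes the proof. ∎

## Appendix E: Proof of Theorem 5

By rescaling, assume $G=2$ and $\mu=1$, so that $\sigma=2/s$. Put
$$N=\Big\lfloor\min\Big\{\frac P{16},\Big(\frac s{120\tau}\Big)^2\Big\}\Big\rfloor\ge1,\qquad\lambda=\frac1{6\sqrt N}.$$
Then $\lambda/\sigma\ge10\tau$ and $N=\Theta(Q)$. It suffices to derive a contradiction from
$$n\log(2N)\le PN/2304.\tag{12}$$

Draw $a_1,\dots,a_N$ independently from $\mathcal N(0,I/P)$, and let $g(\beta)=\max_ia_i^\top\beta$. Call $\beta$ *revealing* if $g(\beta)<-\lambda\|\beta\|$. This family and its product posterior follow [12]. We need an exponentially small success probability, so we give a separate argument.

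**Lemma 2.** *Under (12), any algorithm making $n$ value queries to $g$ queries a revealing point with probability at most $3ne^{-c_1P}$, where $c_1>0$ is absolute.*

*Proof:* Fix the seed, and let the oracle also report the smallest maximizing index. Let $\mathcal T$ be the transcript after $t<n$ queries. Write $a=(a_1,\dots,a_N)$ and $m=(m_1,\dots,m_N)=\mathbb E[a\mid\mathcal T]$.

For a fixed index sequence $(i_1,\dots,i_t)$, consider the auxiliary run that answers the $j$th query $\beta_j$ with $(i_j,a_{i_j}^\top\beta_j)$. This run makes adaptive linear measurements of $a$, each involving one block. The true run has this index sequence exactly when every $i_j$ is the smallest maximizer in the auxiliary run, and the two runs then agree.

Given the answers, that condition restricts each block separately to a convex set. By Fact 1, the blocks are therefore independent given $\mathcal T$. Each has the prior Gaussian density restricted to a convex subset of an affine subspace.

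Let $\psi=a^\top m/\|m\|$, with $\psi=0$ if $m=0$. Then $\mathbb E[\psi\mid\mathcal T]=\|m\|$. For each index sequence, $\psi$ is one further adaptive measurement in the auxiliary run. In that run, Fact 1 shows that $P\psi^2$ is dominated by a $\chi^2_{t+1}$ variable. Summing over index sequences and using Jensen's inequality gives
$$\mathbb E\,e^{P\|m\|^2/4}\le\mathbb E\,e^{P\psi^2/4}\le N^t2^{(t+1)/2}\le(2N)^n.$$
By (12), $\|m\|^2\le N/288$ except with probability $e^{-P/2304}$.

Next let $\Xi=\|\sum_ia_i\|^2-\sum_i\|a_i\|^2$. Conditional independence gives
$$\Big\|\sum_im_i\Big\|^2=\|m\|^2+\mathbb E[\Xi\mid\mathcal T].$$
We can write $P\Xi/N=(\chi-P)-(\chi'-NP)/N$, where $\chi\sim\chi^2_P$ and $\chi'\sim\chi^2_{NP}$. Recall that $\mathbb E\,e^{u(\chi_j^2-j)}\le e^{2u^2j}$ for $|u|\le1/4$. By Cauchy–Schwarz,
$$\mathbb E\,e^{uP\Xi/N}\le e^{8u^2P}\qquad(0\le u\le1/8).$$
With $u=1/4608$, the Jensen and Markov inequalities show that $\mathbb E[\Xi\mid\mathcal T]\le N/288$ except with probability $e^{-c_1P}$, for a small absolute $c_1$. Outside the two exceptional events, $\|\sum_im_i\|\le\sqrt N/12$.

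If the next query is revealing, its direction $\hat\beta$ satisfies $\sum_ia_i^\top\hat\beta<-\sqrt N/6$. This requires a $\sqrt N$-Lipschitz function of $a$ to fall $\sqrt N/12$ below its conditional mean. The posterior is $P$-strongly log-concave on its affine support. For such measures, a $K$-Lipschitz function falls $x$ below its mean with probability at most $e^{-Px^2/(2K^2)}$ [20], which here equals $e^{-P/288}$. A union bound over $t$ proves the lemma. ∎

With probability at least $1-2e^{-P/32}$, the matrix with rows $a_i^\top$ has all its singular values in $[1/2,3/2]$ [18]. Run the sampler on $g+2\lambda\|\cdot\|$. Since (12) implies $n\le P^2$, Lemma 2 lets us fix a realization with these singular values for which a revealing query has probability at most $e^{-cP}\le\tau$.

The minimum-norm solution of the equations $a_i^\top w=1$, $i=1,\dots,N$, has norm at most $2\sqrt N$. Normalizing it gives a unit vector $w$ with $a_i^\top w\ge3\lambda$ for every $i$. Define
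$$f_0(\beta)=\max\{g(\beta)+2\lambda\|\beta\|,\,0\},\qquad f_1(\beta)=\max\{g(\beta)+2\lambda\|\beta\|,\,\lambda w^\top\beta\}.$$
Both functions are convex and $2$-Lipschitz, and $\breve\beta(f_0)=0$. Moreover, $f_1(\beta)\ge\lambda w^\top\beta$ with equality at $-\lambda w$, so $\breve\beta(f_1)=-\lambda w$.

At every non-revealing point, both functions equal $g+2\lambda\|\cdot\|$. The sampler's two output laws are thus within total variation $\tau$ of each other.

On the other hand, testing the half-space through the midpoint of the two means shows that Gaussian targets with covariances at most $\sigma^2I$ are at distance at least
$$\Psi(\lambda/\sigma)\ge\Psi(10\tau)\ge10\tau\,\Psi(1)>3.8\,\tau,$$
by concavity of $\Psi$ on $[0,1]$. Every sampler therefore has error above $1.4\,\tau$ on one of the two functions. This contradicts $d_n(\mathcal L)\le\tau$. ∎
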